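\documentclass[a4paper]{amsart}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,tikz}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=teal]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}
\renewcommand{\thesubsection}{\thesection\Alph{subsection}}
\newcommand{\AL}{\mathcal{AL}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\lk}{\operatorname{lk}}

\begin{document}
\title{Half-turns and detection probabilities of link invariants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kelom\"aki, Lacabanne, Tubbenhauer, Vaz and Zhang proved that the standard link
invariants detect an exponentially small proportion of prime alternating links,
at an explicit rate, and that almost every such link lies in an exponentially
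large fiber. We give a shorter proof, with a slightly better rate. It uses a
single mutation, the half-turn in the projection plane. Their P\'olya equation,
its singularity analysis and its numerical solution are replaced by an induction
that can be checked by hand.
\end{abstract}

\maketitle

\section{Introduction}

This paper is about how rarely an invariant determines an alternating link.
Links are unoriented and non-split, and $\AL_n$ is the set of prime alternating
links with at most $n$ crossings. An invariant $Q$ partitions $\AL_n$ into
\emph{fibers}, one for each value it takes. Its \emph{value ratio} and
\emph{detection ratio} are
\[
v_Q(n)=\frac{\#\{\text{fibers}\}}{\#\AL_n},\qquad
d_Q(n)=\frac{\#\{\text{fibers with one element}\}}{\#\AL_n}.
\]

\begin{Theorem}\label{T:Main}
Let $\tau=0.9941$, and let $Q$ be an invariant from Table~\ref{Tab:Main}. Then
$v_Q(n)$ and $d_Q(n)$ are $O(\tau^n)$. For every $\eta>1$, a uniformly random
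link in $\AL_n$ lies in a fiber of size less than $\eta^n$ with probability
$O((\eta\tau)^n)$.
\end{Theorem}

\begin{table}[ht]
\centering
\begin{tabular}{lp{11cm}}
\toprule
Polynomial & Alexander; Jones in every color; $\mathrm{SL}_N$ and HOMFLYPT in the
colors $(k)$ and $(1^k)$, $k\geq1$; Kauffman; $\mathrm{SO}_{2N+1}$,
$\mathrm{SP}_{2N}$, $\mathrm{SO}_{2N}$; $\mathrm{G}_2$\\[2pt]
Homology & Khovanov and odd Khovanov over $\mathbb Z$;
$\widehat{\mathrm{HFK}}$ over $\mathbb F_2$\\[2pt]
Other & signature; determinant; double branched cover and its Heegaard Floer
homology\\
\bottomrule
\end{tabular}
\medskip
\caption{The invariants considered: the green entries of \cite[Table 1]{KLTVZ}.}
\label{Tab:Main}
\end{table}

This contains the main theorem of \cite{KLTVZ}, whose constant is
$\rho=0.9943699\ldots>\tau$. Indeed, both ratios are $O(\delta^n)$ for every
$\delta\in(\rho,1)$, and for $\eta\in(1,\rho^{-1})$ the probability is
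$O(\theta^n)$ with $\theta=\eta\tau<1$.

\subsection{How the proof goes, informally}

Building on Tutte's census of planar maps \cite{Tut63}, Sundberg and
Thistlethwaite \cite{ST98} showed that $\#\AL_n$ has exponential growth rate
\[
\lambda=\frac{101+\sqrt{21001}}{40}>6.1479.
\]
Stoimenow \cite{Sto04} showed that the rate drops when mutants are identified, so
that a mutation invariant takes few values. We keep this strategy. In
\cite{KLTVZ} the smaller rate is bounded by $6.1133\ldots$, by dividing out all
permutations of the summands in every sum of tangles. This leads to a functional
equation involving a series at all of $z,z^2,z^3,\dots$, whose dominant
singularity has to be identified and then located numerically.

A tangle is built recursively from sums and from polyhedra, and that count saves
nothing at the polyhedra. But a half-turn of a polyhedral tangle exchanges the
pieces at two opposite corners, just as a half-turn of a sum exchanges two
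summands. This extra saving leaves enough room to treat both cases with one crude
estimate:
\[
\fbox{Forgetting the order of two pieces removes at least a quarter of the weight.}
\]
The bound $55/9=6.1111\ldots$ then follows by induction on the number of
crossings. This is Lemma~\ref{L:Upper}, the new part of the proof.

\subsection{A few remarks}

\begin{Remark}(\emph{Conventions.})
As in \cite{KLTVZ}, all components carry the same color. Some entries of
Table~\ref{Tab:Main} need an orientation, and \cite{KLTVZ} leaves implicit how
they are evaluated on unoriented links. We use the multiset of values over all
orientations. The theorem then also holds for anything computed from this
multiset. The proof applies equally if one orients one link in each class and
carries that orientation along the mutations. It makes no difference whether
mirror images are identified.
\end{Remark}

\begin{Remark}(\emph{What is borrowed.})
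No result of \cite{KLTVZ} is used. The counting rests on the three classical
facts (A)--(C) below. Lemmas~\ref{L:q} and~\ref{L:Lower} are due to Tutte and to
Sundberg--Thistlethwaite. We prove them for completeness, using the equations in
the form given by Zinn-Justin and Zuber \cite[Section 1.2.3]{ZZ}, which avoids
rational templates. The step from few values to large fibers, and the choice of
known results used for the homologies, follow \cite{KLTVZ}. Their general
criterion asks for invariance under oriented mutations. Ours asks for invariance
under half-turns, which may force strands to be reversed, so we verify it anew
for every entry of the table.
\end{Remark}

\section{Proof of the main theorem}

We first recall how tangles decompose. We then count links from below and classes
under half-turns from above, and finally go through the invariants.

\subsection{Tangles}

A link diagram on $S^2$ is \emph{prime} if it is connected, has at least two
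crossings, and no circle meeting it in two points has crossings on both sides. A
\emph{tangle} is what remains of a prime diagram when a small disk around one
crossing is removed and over- and undercrossings are forgotten. We draw it with
ends NW, NE, SE, SW, up to planar isotopy fixing the ends. Its \emph{closure} is
the alternating diagram obtained by putting the crossing back, with the strand
joining NW to SE on top. Every prime alternating diagram is a closure.

A \emph{subtangle} is the part inside a disk that contains a crossing and whose
boundary meets the strands in four points. Write $c$ for the tangle with one
crossing, $S+T$ for the horizontal sum, and $\overline T$ for the reflection of
$T$ in the horizontal axis. Vertical sums are defined likewise. A \emph{flype}
replaces a subtangle $c+T$, viewed from any side, by $\overline T+c$. A
\emph{turn} rotates a subtangle, possibly the whole tangle, by $180^\circ$ in the
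plane.
\[
\begin{tikzpicture}[thick]
\draw (-1.25,0.2)--(1.25,0.2) (-1.25,-0.2)--(1.25,-0.2);
\draw[fill=white] (-0.55,0) circle (0.4);
\draw[fill=white] (0.55,0) circle (0.4);
\node at (-0.55,0) {$S$};
\node at (0.55,0) {$T$};
\node at (0,-1.15) {the sum $S+T$};
\begin{scope}[xshift=3.4cm]
\draw (-0.55,-0.55)--(0.55,0.55) (-0.55,0.55)--(0.55,-0.55);
\draw[fill=white] (0,0) circle (0.4);
\node at (0,0) {$T$};
\draw[->] (0.75,0)--(1.25,0);
\draw (1.45,-0.55)--(2.55,0.55) (1.45,0.55)--(2.55,-0.55);
\draw[fill=white] (2,0) circle (0.4);
\node[rotate=180] at (2,0) {$T$};
\node at (1,-1.15) {a turn};
\end{scope}
\begin{scope}[xshift=8.8cm]
\draw (0,0) circle (0.65);
\draw (-0.8,-0.8)--(0.8,0.8) (-0.8,0.8)--(0.8,-0.8);
\draw[fill=white] (0,0) circle (0.14);
\foreach \a in {45,135,225,315} {\draw[fill=white] (\a:0.65) circle (0.14);}
\node at (0,-1.15) {the five-slot template};
\end{scope}
\end{tikzpicture}
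\]

Passing to the checkerboard graph of the closure identifies tangles with $n$
crossings and rooted nonseparable planar maps with $n+1$ edges. If this graph is
simple and $3$-connected, we call the tangle a \emph{template} and its crossings
\emph{slots}. The smallest template comes from $K_4$ and has five slots. The four
ends of a template lead to four different slots, because the graph has no
parallel edges and no vertex of degree two. A tangle can be inserted into a slot
in two ways that respect the checkerboard coloring. They differ by a turn, and we
fix one of them for each slot.

We use the following facts.
\begin{enumerate}[label=(\Alph*),itemsep=3pt]
\item The prime alternating links of crossing number $n$ are exactly the links
with a prime alternating diagram of $n$ crossings
\cite{Men84,Kau87,Mur87,Thi87}. Two such diagrams of the same link are related by
flypes \cite{MT93}.

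\item Every tangle is of exactly one of four kinds: the crossing $c$; a
horizontal sum of at least two tangles that are not horizontal sums; the same
with ``vertical''; or \emph{polyhedral}, meaning a template with a tangle in each
slot. The template and the \emph{pieces} (the summands or the inserted tangles)
are unique and can be prescribed freely. A proper subtangle lies in one piece or
is a sum of consecutive summands. This is Tutte's decomposition of a
$2$-connected graph, seen from the root edge \cite{Tut63,Tut66}.

\item There are $2(3n)!/\big((n+1)!\,(2n+1)!\big)$ tangles with $n\geq1$
crossings \cite{Tut63}.
\end{enumerate}

Let $q(w)=\sum_Bw^{|B|}$, where $B$ runs over the templates and $|B|$ is the
number of slots.

\begin{Lemma}\label{L:q}
We have $q(1/4)=1/540$. If $w>0$ and $q(w)<\infty$, then $w\leq1/4$ and
\[
w-\frac{2w^2}{1+w}-q(w)\leq\frac4{27}.
\]
\end{Lemma}

\begin{proof}
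By Lagrange inversion, (C) says that the generating function of tangles is
$D(x)=u-u^2$, where $u=x(1+u)^3$. If $I$ counts the tangles that are not
horizontal sums, then $D=I/(1-I)$, so horizontal sums are counted by
$D-I=D^2/(1+D)$. Hence (B) gives $D=x+2D^2/(1+D)+q(D)$. Take $w=D$ as the
variable and put $s=\sqrt{1-4w}$, so that $u=(1-s)/2$. Then
\[
w-\frac{2w^2}{1+w}-q(w)=x=\frac{4(1-s)}{(3-s)^3}.
\]
The right side is analytic for $|w|<1/4$. It is not analytic at $w=1/4$, since it
is not even in $s$. So $q$ has radius of convergence $1/4$, and the identity
holds at $w=1/4$ by monotone convergence. On $0\leq s\leq1$ the right side
decreases from $4/27$. This gives the inequality, and
$q(1/4)=\frac14-\frac1{10}-\frac4{27}=\frac1{540}$.
\end{proof}

\subsection{There are many links}

\begin{Lemma}\label{L:Lower}
We have $\liminf_{n\to\infty}\sqrt[n]{\#\AL_n}\geq\lambda$.
\end{Lemma}

\begin{proof}
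\emph{Flype classes.} By (B), a flype of a tangle either takes place in one
piece, or moves a summand $c$ past some other summands and reflects them. In
particular it preserves the kind. So the flype class of a polyhedral tangle
amounts to its template and the classes of its pieces. The class of a horizontal
sum amounts to the number of summands $c$ and the sequence of classes of the
other summands, each reflected once for every $c$ on its left. Indeed, flypes
preserve these data, and all summands $c$ can be flyped to the right end.

Let $W=\sum a_nz^n$ count flype classes by crossings, and let $G$ count the
classes of vertical sums and polyhedral tangles. The polyhedral classes are
counted by $q(W)$, and there are as many horizontal as vertical sums. Thus
\[
1+W=\frac1{(1-z)(1-G)},\qquad W=z+2G-q(W).
\]

\emph{Their growth.} Suppose that $W$ converges at some $z\in(0,1)$. Then so does
$q(W)$, which counts a subset. Eliminating $G$ and applying both bounds of
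Lemma~\ref{L:q}, we get
\[
\frac4{27}\geq W-\frac{2W^2}{1+W}-q(W)=\frac{2z}{(1-z)(1+W)}-z
\geq\frac{8z}{5(1-z)}-z.
\]
This says $135z^2+101z\leq20$, that is, $z\leq1/\lambda$. Hence
$\limsup\sqrt[n]{a_n}\geq\lambda$. Filling the five-slot template with two
arbitrary tangles and three crossings gives $a_{m+n+3}\geq a_ma_n$. By Fekete's
lemma, applied to $a_{n-3}$, the limit superior is a limit.

\emph{Closing up.} The same template gives at least $a_{n-5}$ polyhedral classes
with $n-1$ crossings, and their closures lie in $\AL_n$. It remains to see that a
link arises from at most $8n$ of these classes. A diagram with $n$ crossings
yields at most $8n$ tangles: remove a crossing $r$ and name the four ends in
either cyclic order. By (A), it suffices to check that a flype of the diagram
preserves the set of polyhedral classes so obtained. A nontrivial flype presents
the diagram as a ring of one crossing and two tangles $S,T$, and reflects one of
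the two. Up to a reflection of $S^2$, it does not matter which. If the complement
of $r$ is polyhedral, then it is not the sum of $S$ and $T$, so $r$ lies in one
of them. Reflecting the other is a flype of the complement of $r$.
\end{proof}

\subsection{There are few classes under turns}

From now on, a \emph{class} is an equivalence class of tangles under turns.
Replacing a piece by another tangle in its class does not change the class of the
whole. Turning $S+T$ and then each of its two summands gives $T+S$, so summands
may also be reordered.

\begin{Lemma}\label{L:Upper}
There are at most $\frac14(55/9)^n$ classes with at most $n$ crossings.
\end{Lemma}

\begin{proof}
Put
\[
z=\tfrac9{55},\qquad w=\tfrac14,\qquad g=\tfrac2{45}.
\]
Give a class with $k$ crossings the weight $z^k$, and write $\wt$ for total
weight. Let $\mathcal W_n$ be the set of classes with at most $n$ crossings, and
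let $\mathcal G_n\subset\mathcal W_n$ consist of the classes of vertical sums and
polyhedral tangles. We prove by induction that
\[
\wt\mathcal W_n\leq w,\qquad\wt\mathcal G_n\leq g.
\]
The lemma follows, since each member of $\mathcal W_n$ has weight at least $z^n$.
For $n=1$ there is only the class of $c$. Assume both bounds for some $n\geq1$.

If the members of a set have weights $x_i$, its unordered pairs, with repetition
allowed, have weight
\[
\sum_{i\leq j}x_ix_j=\tfrac12\Big(\sum_ix_i\Big)^2+\tfrac12\sum_ix_i^2.
\]
Every class but that of $c$ has at least two crossings. Every member of
$\mathcal G_n$, except the vertical sum of two crossings, has at least three.
Since $z<\frac16$ and $w-z<\frac1{10}$, the sums of squared weights over
$\mathcal W_n$ and over $\mathcal G_n$ are therefore at most
\[
z^2+z^2(w-z)<\tfrac{11}{360}<\tfrac12w^2
\qquad\text{and}\qquad
z^4+z^3g<\tfrac{19}{19440}<\tfrac12g^2.
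\]
So the unordered pairs from $\mathcal W_n$ have weight at most $\frac34w^2$, and
those from $\mathcal G_n$ at most $\frac34g^2$.

Now consider the tangles other than $c$ with at most $n+1$ crossings. Their
pieces have at most $n$ crossings.
\begin{enumerate}[label=(\roman*),itemsep=3pt]
\item \emph{Polyhedral tangles.} Fix a total order on classes. Turning the whole
tangle exchanges the classes of the pieces at the NW and SE ends, so we may
assume that the first is at most the second. The turn may change the template,
but we sum over all templates. These classes thus have weight at most
\[
\sum_B\tfrac34w^2\cdot w^{|B|-2}=\tfrac34\,q(\tfrac14)=\tfrac1{720}.
\]

\item \emph{Horizontal sums with a summand $c$.} After reordering, they have the
form $T+c$. Their classes have weight at most $zw=\frac9{220}$.

\item \emph{Other horizontal sums.} The classes of the summands lie in
$\mathcal G_n$, and the order of the first two is irrelevant. This gives weight
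at most $\frac34g^2(1+g+g^2+\cdots)=\frac1{645}$.
\end{enumerate}
Rotation by $90^\circ$ matches the classes of vertical sums with those of
horizontal sums. Therefore
\begin{align*}
\wt\mathcal G_{n+1}&\leq\tfrac9{220}+\tfrac1{645}+\tfrac1{720}
=0.04384\ldots<g,\\
\wt\mathcal W_{n+1}&\leq\tfrac9{55}+2\big(\tfrac9{220}+\tfrac1{645}\big)
+\tfrac1{720}=0.24994\ldots<w.\qedhere
\end{align*}
\end{proof}

Call a link invariant \emph{insensitive to turns} if it agrees on the closures of
any two tangles related by a turn.

\begin{Theorem}\label{T:Decay}
\textup{(\textbf{Exponential decay.})}
The conclusions of Theorem~\ref{T:Main} hold for every invariant $Q$ that is
insensitive to turns.
\end{Theorem}

\begin{proof}
By (A), every link in $\AL_n$ is the closure of a tangle with fewer than $n$
crossings. So $Q$ has at most $(55/9)^n$ fibers, by Lemma~\ref{L:Upper}. By
Lemma~\ref{L:Lower}, $\#\AL_n\geq6.1479^n$ for large $n$. As
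$55/9<6.1479\,\tau$, we obtain $d_Q(n)\leq v_Q(n)\leq\tau^n$ for large $n$. The
fibers of size less than $\eta^n$ together contain a proportion at most
$\eta^nv_Q(n)$ of all links.
\end{proof}

\subsection{The invariants}

\begin{proof}[Proof of Theorem~\ref{T:Main}]
We check that each invariant in Table~\ref{Tab:Main} is insensitive to turns. Let
$L$ and $L'$ be closures related by a turn of the subtangle $S$. A turn preserves
the checkerboard coloring, and hence the over- and undercrossings. So $L'$ is a
Conway mutant of $L$.

Orient $L$. Two ends of $S$ point inward. If they are \emph{opposite}, the turned
tangle fits back as it is. If they are \emph{adjacent}, it fits after all its
strands, including the closed ones, are reversed. This defines a bijection
between the orientations of $L$ and those of $L'$ that preserves the sign of
every crossing. In particular, $L$ and $L'$ have equally many components. It
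suffices to compare corresponding orientations.

\begin{itemize}[label=$\blacktriangleright$,itemsep=4pt,leftmargin=1.5em]
\item \emph{Polynomials.} We use the argument of Morton and Cromwell \cite{MC96}.
Let $V$ be a symmetric or exterior power of the vector representation of quantum
$\mathfrak{sl}_N$, the vector representation in type $B$, $C$ or $D$, or the
seven-dimensional one in type $G_2$. In each case $V\otimes V$ and
$V\otimes V^*$ are multiplicity free, and the simple summands of the latter are
self-dual. (For $\mathfrak{sl}_N$ this is Pieri's rule, and those summands have
highest weights $j(\omega_1+\omega_{N-1})$ or $\omega_j+\omega_{N-j}$.)

The Reshetikhin--Turaev functor \cite{Tur94} sends $S$, viewed from a suitable
side, to an endomorphism of $V\otimes V^*$ in the opposite case and of
$V\otimes V$ in the adjacent case. This endomorphism is determined by the scalars
$s_X$ by which it acts on the simple summands $X$. The turned tangle gives the
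dual morphism, which acts by $s_X$ on $X^*$. In the opposite case $X^*\cong X$.
In the adjacent case we also reverse all strands, which amounts to coloring them
by $V^*$. This is the effect of the Dynkin diagram automorphism $-w_0$, which
preserves the ribbon structure and sends $X^*$ back to $X$. In both cases the
endomorphism is unchanged. So is the writhe, and hence the link invariant.

The colored Jones polynomials are the case of $\mathfrak{sl}_2$. The HOMFLYPT
polynomials are determined by their $\mathfrak{sl}_N$ specializations, and the
Kauffman polynomial by its $\mathfrak{so}_N$ specializations. The Alexander
polynomial is a specialization of HOMFLYPT.

\item \emph{Classical invariants.} Mutants have the same double branched cover
\cite{Vir76}, which settles the cover, its Heegaard Floer homology and the
determinant. A prime alternating diagram has signature $o-n_+-1$, where $o$
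counts the circles of the all-zero smoothing and $n_+$ the positive crossings
\cite[Proposition 3.3]{Lee02}. Those circles bound the regions of one color, so a
turn preserves both numbers.

\item \emph{Knot Floer homology.} For a non-split alternating link,
$\widehat{\mathrm{HFK}}$ over $\mathbb F_2$ lies on one diagonal, fixed by the
signature \cite[Theorem 2]{MO08}. It is therefore determined by the signature,
the Alexander polynomial and the number of components.

\item \emph{Khovanov homologies.} Odd Khovanov homology over $\mathbb Z$ and
Khovanov homology over $\mathbb F_2$ are invariant under all mutations
\cite[Theorem 1, Corollary 2]{Blo10}. The rational Khovanov homology of a
non-split alternating link is determined by the Jones polynomial, the signature
and the multiset of linking numbers $\lk(E,L\setminus E)$ of its sublinks $E$
\cite[Theorem 4.5]{Lee05}. Reversing $E$ lowers the writhe by
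$4\lk(E,L\setminus E)$, and our bijection of orientations preserves writhes. So
this multiset is the same for $L$ and $L'$. Finally, all torsion in the integral
homology of such a link has order two \cite[Theorem 1.D, Corollary 1.J]{Shu21}.
By universal coefficients, the integral homology is then determined by the
homologies over $\mathbb Q$ and $\mathbb F_2$.
\end{itemize}
Theorem~\ref{T:Decay} now applies.
\end{proof}

\section{Two further consequences}

As in \cite[Section 3]{KLTVZ}, the bound does not depend on the invariant, and
this gives a little more.

\begin{Proposition}
\textup{(\textbf{All invariants at once.})}
Theorem~\ref{T:Main} holds for the tuple of all invariants in
Table~\ref{Tab:Main}.
\end{Proposition}

\begin{proof}
The tuple is insensitive to turns, so Theorem~\ref{T:Decay} applies.
\end{proof}

\begin{Proposition}
\textup{(\textbf{Many mutants.})}
All but an exponentially small proportion of the links in $\AL_n$ have at least
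$1.0059^n$ distinct Conway mutants in $\AL_n$.
\end{Proposition}

\begin{proof}
Apply Theorem~\ref{T:Decay} to the invariant that sends a link to its mutation
class, and note that $1.0059\,\tau<1$.
\end{proof}

\end{document}
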